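# On the Sharp Shannon Lower Bound for the Rényi Rate-Distortion-Perception Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what replaces the Shannon lower bound when rate is measured by Sibson's $\alpha$-mutual information and distortion by mean squared error. For every source with a density on $\mathbb R^n$ and every finite order $\alpha>n/(n+2)$, $\alpha\ne1$, we prove a bound in terms of the Rényi entropy of the conjugate order $\gamma$, where $\frac1{1-\alpha}+\frac1{1-\gamma}=1+\frac n2$. The constant is optimal, no smaller entropy order is admissible, and no bound of this form exists for $\alpha\le n/(n+2)$. Under mild integrability conditions, we also find the small-distortion asymptotics of the Rényi rate-distortion-perception function at every perception level. In that limit the bound is tight for $\alpha<1$ and misses by a source-independent constant for $\alpha>1$. It follows that affine Gaussian test channels are strictly suboptimal for a scalar Gaussian source at small distortion whenever $\alpha\ne1$, contrary to the closed forms stated by Wei and Kountouris.

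## I. Introduction

Few rate-distortion functions are known exactly, so much of the theory of continuous sources rests on the Shannon lower bound [2]. For random vectors in $\mathbb R^n$ with $\mathbb E|X-Y|^2\le D$, it reads
$$I(X;Y)\ge h(X)-\frac n2\log\frac{2\pi eD}{n}.\tag{1}$$
It depends on the source through one number, and under weak conditions it becomes tight as $D\to0$ [3], [4].

Wei and Kountouris [1] placed Sibson's information $I_\alpha$ [5] in the rate-distortion-perception (RDP) problem of Blau and Michaeli [6], and studied the resulting Rényi RDP function for a Gaussian source. We ask the corresponding question for general sources: *what is the Shannon lower bound of the Rényi RDP function?*

The proof of (1) does not carry over, because $I_\alpha$ is not an entropy minus a conditional entropy. Even the order of the entropy is unclear. The formulas for additive Gaussian noise [8, Lemma 3] suggest the order $1/\alpha$, but we show that no bound holds with that order.

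Three lines of earlier work are closest to ours. The moment-entropy inequality of Costa, Hero and Vignat [9] and of Lutwak, Yang and Zhang [10] is sharp, but covers only a constant reproduction $Y$. Esposito, Vandenbroucque and Gastpar [11], [12] bound Bayesian risk through $I_\alpha$ using Hölder's inequality. Their explicit bounds involve a worst case over reproduction points, such as the largest small-ball probability of the source. Kreitmeier and Linder [13] obtain high-resolution formulas for scalar quantizers under a Rényi entropy constraint. For $n=1$, our conjugate order is their exponent $a_1$ at entropy order $1/\alpha$. Their formulas are asymptotic and concern deterministic quantizers.

Our main result is a non-asymptotic inequality, with the best constant, for all densities, all channels and all finite orders $\alpha>n/(n+2)$ other than $1$. Two scalar instances are
$$I_{1/2}(X;Y)\ge h_3(X)-\log(2\pi\sqrt D),\qquad I_3(X;Y)\ge h_{1/2}(X)-\log(2\pi\sqrt D).$$
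We then compute the Rényi RDP function up to $o(1)$ as $D\to0$, assuming finite conjugate entropy if $\alpha<1$ and a moment of order $2+\delta$ if $\alpha>1$. Together these results identify all pairs of orders that admit a bound like (1). They also show that the Gaussian formulas of [1] are only upper bounds.

Section II fixes the definitions. Section III states the lower bound, and Section IV treats high resolution and the Gaussian source. Full proofs are in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural, $|x|$ is the Euclidean norm, and $u_+=\max\{u,0\}$. The source $X$ has a density $p$ on $\mathbb R^n$. The reproduction $Y\in\mathbb R^n$ may have any law. We put
$$\alpha_0=\frac n{n+2},\qquad\mathcal A=(\alpha_0,1)\cup(1,\infty),$$
and, for $\beta>n/2$,
$$b_\beta=\int_{\mathbb R^n}(1+|z|^2)^{-\beta}dz=\pi^{n/2}\,\frac{\Gamma(\beta-n/2)}{\Gamma(\beta)}.$$

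### B. Rényi information quantities

**Definition 1.** For $\alpha\in(0,1)\cup(1,\infty)$, the Rényi entropy, the Rényi divergence and Sibson's information are
$$h_\alpha(X)=h_\alpha(p)=\frac1{1-\alpha}\log\int p^\alpha,$$
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\int\Big(\frac{dP}{d\mu}\Big)^\alpha\Big(\frac{dQ}{d\mu}\Big)^{1-\alpha}d\mu,$$
$$I_\alpha(X;Y)=\inf_QD_\alpha(P_{XY}\|P_X\times Q),$$
where $\mu$ dominates $P$ and $Q$.

We write $h_1=h$ whenever it is defined. The entropy $h_\alpha$ is nonincreasing in $\alpha$. The information $I_\alpha$ is nondecreasing in $\alpha$ and satisfies data processing [7].

**Definition 2.** For $a\in\mathcal A$, let $k_a$ be the probability density proportional to $(1+|z|^2)^{-1/(1-a)}$ if $a<1$, and to $(1-|z|^2)_+^{1/(a-1)}$ if $a>1$. Set
$$m_a=\int|z|^2k_a(z)\,dz,\qquad K_a=h_a(k_a)-\frac n2\log m_a.$$

The moment-entropy inequality [9], [10] states that
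$$h_a(X)\le K_a+\frac n2\log\mathbb E|X|^2,\qquad a\in\mathcal A.\tag{2}$$

For $a<1$, $k_a$ is a Student density. Put $\beta=a/(1-a)$ and $\kappa=\beta-n/2>0$. From $b_{\beta+1}=\kappa b_\beta/\beta$ we get $m_a=n/(2\kappa)$ and $e^{h_a(k_a)}=b_\beta(\beta/\kappa)^\beta$. Hence
$$e^{K_a}=b_\beta\Big(\frac2n\Big)^{n/2}\frac{\beta^\beta}{\kappa^\kappa}.\tag{3}$$
Thus $K_a\to\frac n2\log(2\pi e/n)$ as $a\uparrow1$, and $K_a\to\infty$ as $a\downarrow\alpha_0$.

### C. The Rényi RDP function

**Definition 3** ([1]). Let $d_P$ be a divergence with $d_P(P,P)=0$. For $D>0$ and $\Delta\in[0,\infty]$,
$$R_\alpha(D,\Delta)=\inf\big\{I_\alpha(X;Y):\ \mathbb E|X-Y|^2\le D,\ d_P(P_X,P_Y)\le\Delta\big\}.$$

A channel with $P_Y=P_X$ has *perfect realism* and meets every perception constraint.

## III. Rényi Shannon Lower Bound

### A. The conjugate order

For $\alpha\in\mathcal A$, define $\gamma=\alpha^*$ by either of the equivalent relations
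$$\frac1{1-\alpha}+\frac1{1-\gamma}=1+\frac n2,\qquad\alpha\gamma=1+\frac n2(1-\alpha)(\gamma-1).\tag{4}$$
The map $\alpha\mapsto\alpha^*$ is a decreasing involution that exchanges $(\alpha_0,1)$ and $(1,\infty)$. The second relation shows that $\gamma>1/\alpha$. For $n=1$, we have $\gamma=(\alpha+1)/(3\alpha-1)$.

### B. The bound

**Theorem 1 (Rényi Shannon lower bound).** *Let $\alpha\in\mathcal A$, $\gamma=\alpha^*$ and $0<D<\infty$. If $X$ has a density on $\mathbb R^n$ and $\mathbb E|X-Y|^2\le D$, then*
$$I_\alpha(X;Y)\ \ge\ h_\gamma(X)-K_{\min\{\alpha,\gamma\}}-\frac n2\log D.\tag{5}$$
*Hence the right side bounds $R_\alpha(D,\Delta)$ from below for every $\Delta$. The constant in (5) is optimal, in the following senses.*

1. *If $\alpha<1$, then for every source with finite $h_\gamma(X)$, equality is approached as $D\to0$ by channels with perfect realism.*
2. *If $\alpha>1$, then for every $R\ge0$ and $D>0$ there is a sequence of pairs $(X,Y)$ with distortion $D$ along which both sides of (5) tend to $R$.*

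*Sketch of Proof.* Fix the measure $Q$ in the definition of $I_\alpha$. Hölder's inequality removes the source and leaves an integral inequality that must hold for every $Q$.

For $\alpha<1$, this inequality concerns $Q$ smoothed by a Student kernel whose width varies from point to point. It holds because a wider Student kernel is a convolution of a narrower one with a probability measure.

For $\alpha>1$, the extremal $Q$ is a point mass. The comparison with it comes from pairing opposite rays through each reproduction point and using the chords of a concave function. See Appendix A. ∎

**Remark 1.** For $\alpha>1$ and $Y=0$, (5) is (2) at the order $\gamma<1$. For $\alpha>1$ the bound (1) also applies, since $I_\alpha\ge I$. Neither bound dominates the other: (5) has the larger entropy and the larger constant. By Theorem 2 below, the high-resolution loss of (5) is the same for all sources covered there. The loss of (1) contains $h_\gamma(X)-h(X)$, which can be arbitrarily large.

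**Remark 2.** By data processing, every observation $Z$ with $I_\alpha(X;Z)<\infty$ satisfies
$$\inf_\phi\mathbb E|X-\phi(Z)|^2\ge\exp\Big\{\frac2n\big(h_\gamma(X)-K_{\min\{\alpha,\gamma\}}-I_\alpha(X;Z)\big)\Big\}.$$
The constant in this Bayesian risk bound is again optimal.

## IV. High-Resolution Behavior

### A. Exact asymptotics

**Theorem 2.** *Let $\alpha\in\mathcal A$ and $\gamma=\alpha^*$, and let $X$ have a density. If $\alpha<1$, assume that $h_\gamma(X)$ is finite. If $\alpha>1$, assume that $\mathbb E|X|^{2+\delta}<\infty$ for some $\delta>0$. Then, as $D\to0$, uniformly in $\Delta\in[0,\infty]$,*
$$R_\alpha(D,\Delta)=h_\gamma(X)-K_\alpha-\frac n2\log D+o(1).\tag{6}$$

*Sketch of Proof.* We add noise of shape $k_\alpha$ and of local scale proportional to $p(x)^{(\gamma-1)/2}$, as in the companders of [13]. A Metropolis–Hastings acceptance step [16] preserves the source law. For $\alpha<1$ a rejected move outputs $X$ itself. For $\alpha>1$ it is quantized and resampled. The converse is (5) for $\alpha<1$, and a localized Hölder bound for $\alpha>1$. See Appendix B. ∎

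Under these assumptions, perfect realism therefore has a vanishing cost in rate. For $\alpha>1$, the gap between (6) and (5) tends to $K_\gamma-K_\alpha$.

### B. Admissible orders

**Corollary 1.** *For $\alpha\in(0,\infty)\setminus\{1\}$ and $\eta\in(0,\infty)$, let $C(\alpha,\eta)$ be the least $C$ such that*
$$I_\alpha(X;Y)\ge h_\eta(X)-C-\frac n2\log D$$
*for all $X,Y,D$ as in Theorem 1. Then $C(\alpha,\eta)<\infty$ if and only if $\alpha>\alpha_0$ and $\eta\ge\alpha^*$. If these conditions hold and $\min\{\alpha,\eta\}<1$, then $C(\alpha,\eta)=K_{\min\{\alpha,\eta\}}$.*

*Proof.* Let $\alpha\in\mathcal A$ and $\gamma=\alpha^*$. If $\eta\ge\gamma$, then $h_\eta\le h_\gamma$ and (5) give $C(\alpha,\eta)\le K_{\min\{\alpha,\gamma\}}$. In the other direction, Theorem 2 gives
$$C(\alpha,\eta)\ge K_\alpha+h_\eta(X)-h_\gamma(X)\tag{7}$$
for every bounded density with compact support.

Suppose that $\eta<\gamma$. After increasing $\eta$, we may assume that both orders lie on the same side of $1$. Spread mass $1-\varepsilon$ uniformly on a unit cube, and mass $\varepsilon$ uniformly on a disjoint cube of volume $V$. Let $\varepsilon\to0$.

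- If $\gamma<1$, choose $V$ with $\varepsilon^\gamma V^{1-\gamma}=1$. Then $h_\gamma$ stays bounded and $h_\eta\to\infty$.
- If $\gamma>1$, choose $V$ with $\varepsilon^\eta V^{1-\eta}=1$. Then $h_\eta$ stays bounded and $h_\gamma\to-\infty$.

In both cases (7) gives $C(\alpha,\eta)=\infty$.

A uniform source in (7) gives $C(\alpha,\eta)\ge K_\alpha$, which settles $\alpha_0<\alpha<1$. If $\alpha\le\alpha_0$, then $C(\alpha,\eta)\ge C(a,\eta)\ge K_a$ for all $a\in(\alpha_0,1)$, so $C(\alpha,\eta)=\infty$.

Finally, let $\alpha>1$ and $\gamma\le\eta<1$. Then $\eta^*\le\alpha$, and (5) at the order $\eta^*$ gives $C(\alpha,\eta)\le K_\eta$. The pair $X\sim k_\eta$, $Y=0$ gives equality. ∎

### C. Case study: the Gaussian source

For $X\sim\mathcal N(0,\sigma_X^2)$, [1, Theorem 1] states that $R_\alpha(D,\infty)$ equals
$$R^{\rm G}_\alpha(D)=\frac12\log\Big(1+\alpha\,\frac{\sigma_X^2-D}{D}\Big),$$
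the least rate of an affine Gaussian test channel. The value given in [1, Theorem 2] under a perception constraint is at least $R^{\rm G}_\alpha(D)$.

**Corollary 2.** *Let $X\sim\mathcal N(0,\sigma_X^2)$ and $\alpha\in(0,\infty)\setminus\{1\}$. For all sufficiently small $D$ and all $\Delta\ge0$, we have $R_\alpha(D,\Delta)<R^{\rm G}_\alpha(D)$. More precisely, $R_\alpha(D,\Delta)-\frac12\log(\sigma_X^2/D)$ tends to $-\infty$ if $\alpha\le1/3$, and otherwise to*
$$g(\alpha)=\frac12\log2\pi+\frac{\log\gamma}{2(\gamma-1)}-K_\alpha\ <\ \frac12\log\alpha.$$

*Proof.* A standard normal $N$ has $h_a(N)=\frac12\log2\pi+\frac{\log a}{2(a-1)}$. For $\alpha>1/3$, Theorem 2 therefore gives the limit $g(\alpha)$. Since $\gamma>1/\alpha$, and $K_\alpha\ge h_\alpha(N)$ by (2),
$$g(\alpha)<h_{1/\alpha}(N)-h_\alpha(N)=\tfrac12\log\alpha.$$
The right side is the corresponding limit for $R^{\rm G}_\alpha$. For $\alpha\le1/3$, use $R_\alpha\le R_a$ for $a>1/3$, and $g(a)\to-\infty$ as $a\downarrow1/3$. ∎

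For example, $g(1/2)\approx-0.644$ and $g(2)\approx0.242$, whereas the Gaussian channel gives $-0.347$ and $0.347$.

**Remark 3.** Step 2 of the converse in [1, Appendix A] writes $\int p(x)\,p_{\tilde Y|X}(y|x)^\alpha dx$ as a convolution with the density of an estimate $\tilde X$. That convolution computes $I_\alpha(\tilde X;\tilde Y)$. For a randomized estimate, this is only an upper bound on $I_\alpha(X;\tilde Y)$.

## V. Conclusion

Under mean squared error, Sibson's information of finite order obeys a Shannon lower bound exactly when $\alpha>n/(n+2)$. The source enters through its Rényi entropy of the conjugate order, and the best constant is the entropy of a Student law. Two related constants are not determined here: $C(\alpha,\eta)$ when $\alpha>1$ and $\eta>1$, and the best constant in (5) for $\alpha>1$ when only channels with perfect realism are allowed. Our proofs use the quadratic loss throughout, so other distortion measures also remain open.

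## Appendix A: Proof of Theorem 1

Let $a=\min\{\alpha,\gamma\}$, $\beta=a/(1-a)$ and $\kappa=\beta-n/2$. By (4),
$$\kappa=\frac1{\max\{\alpha,\gamma\}-1}.$$
Fix a probability measure $Q$ with $R_Q:=D_\alpha(P_{XY}\|P_X\times Q)<\infty$. If there is none, (5) is trivial. We prove that
$$e^{h_\gamma(X)-R_Q}\le b_\beta\,(D+T)^\beta\,T^{-\kappa}\qquad\text{for all }T>0.\tag{8}$$
At $T=2\kappa D/n$, the right side equals $e^{K_a}D^{n/2}$ by (3). Taking the infimum over $Q$ then gives (5).

### Case 1: $\alpha_0<\alpha<1$

Here $\beta=\alpha/(1-\alpha)$ and $\kappa=1/(\gamma-1)$. We may assume $\int p^\gamma<\infty$, since otherwise $h_\gamma(X)=-\infty$. Define
$$U(x,\tau)=\int(\tau+|x-y|^2)^{-\beta}\,Q(dy),\qquad\tau>0.$$
This function is positive, continuous and decreasing in $\tau$. So for $\lambda>0$ there is a unique $t(x)>0$ with $U(x,t(x))=\lambda t(x)$.

**Lemma 1.** $\displaystyle\lambda\int t(x)^{\kappa+1}dx\le b_\beta.$

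*Proof. Step 1: Student kernels are ordered by convolution.* This is the known self-decomposability of Student laws [14], and we recall a proof.

Let $B$ be a standard Brownian motion and $S=\int_0^\infty e^{2(B_u-\kappa u)}du$. By Dufresne's identity [15], $1/(2S)$ has the Gamma law with shape $\kappa$ and unit scale. If $N$ is an independent standard normal vector, then $\sqrt S\,N$ has density $(1+|z|^2)^{-\beta}/b_\beta$.

For $c\in(0,1)$, split the integral defining $S$ at the first time its integrand equals $c$. The strong Markov property gives $S=S_c+cS'$, where $S_c\ge0$ and $S'$ is a copy of $S$ independent of $S_c$. Take $c=\tau/\tau'$ with $\tau<\tau'$. Then $\sqrt{\tau'S}\,N$ has the law of $\sqrt{\tau S'}\,N+\sqrt{\tau'S_c}\,N'$, with $N'$ another independent standard normal vector.

Now $V_\tau:=\tau^\kappa U(\cdot,\tau)/b_\beta$ is the density of $Q$ convolved with the law of $\sqrt{\tau S}\,N$. Hence $V_{\tau'}=V_\tau*\nu$ for a probability measure $\nu$. Jensen's inequality yields
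$$\int(V_{\tau'}-v)_+\,dx\le\int(V_\tau-v)_+\,dx,\qquad\tau<\tau',\ v\ge0.\tag{9}$$

*Step 2: Telescoping.* Put $v(\tau)=\lambda\tau^{\kappa+1}/b_\beta$. By the definition of $t$,
$$\{t>\tau\}=\{V_\tau>v(\tau)\}.$$
Let $\Phi(\tau)=\int(V_\tau-v(\tau))_+\,dx$, which lies in $[0,1]$. For $\tau<\tau'$, (9) gives
$$\Phi(\tau)\ge\int(V_{\tau'}-v(\tau))_+\,dx\ge\Phi(\tau')+\big(v(\tau')-v(\tau)\big)\operatorname{vol}\{t>\tau'\}.$$
Choose $\tau_j$ with $v(\tau_j)=j\varepsilon$ for $j\ge1$, and sum over consecutive pairs:
$$1\ge\sum_{j\ge2}\varepsilon\operatorname{vol}\{x:v(t(x))>j\varepsilon\}\ge\int\big(v(t(x))-2\varepsilon\big)_+dx.$$
Letting $\varepsilon\downarrow0$ proves the lemma. ∎

Given $T$, choose $\lambda=b_\beta e^{-h_\gamma(X)}T^{-\kappa-1}$. The exponents $\gamma$ and $\kappa+1$ are Hölder conjugates, and $\|p\|_\gamma^{\kappa+1}=e^{-h_\gamma(X)}$. By Lemma 1,
$$\mathbb E\,t(X)\le\|p\|_\gamma\|t\|_{\kappa+1}\le T.$$

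Let $w$ be the density of the absolutely continuous part of $P_{XY}$ with respect to $\mu=P_X\times Q$. Put $\varphi(x,y)=t(x)+|x-y|^2$. Then
$$\int w\varphi\,d\mu\le D+T,\qquad\int\varphi^{-\beta}d\mu=\lambda\,\mathbb E\,t(X)\le\lambda T.$$
By Hölder's inequality,
$$e^{-(1-\alpha)R_Q}=\int(w\varphi)^\alpha\varphi^{-\alpha}d\mu\le(D+T)^\alpha(\lambda T)^{1-\alpha}.$$
Raising this to the power $1/(1-\alpha)$ and substituting $\lambda$ gives (8).

### Case 2: $\alpha>1$

Here $\beta=\gamma/(1-\gamma)$ and $\kappa=1/(\alpha-1)$. We begin with a geometric lemma. For affine $L$ it is an identity, akin to the classical Cauchy–Schlömilch substitution.

**Lemma 2.** *Let $L:\mathbb R^n\to\mathbb R$ be concave with $L(0)>0$. For every Borel function $f\ge0$,*
$$\int_{\{L>0\}}f\Big(\frac{|x|}{\sqrt{L(x)}}\Big)L(x)^{-n/2}\,dx\le\int_{\mathbb R^n}f(|z|)\,dz.$$

*Proof.* Fix a unit vector $e$ and let $\ell(r)=L(re)$ for $r\in\mathbb R$. For $u>0$, the function $r^2-u^2\ell(r)$ is strictly convex, is negative at $0$, and tends to $+\infty$ in both directions. So it is nonpositive exactly on an interval $[-r_-(u),r_+(u)]$ with $r_\pm(u)>0$. On this interval $\ell>0$, and the intervals increase with $u$.

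Let $\chi_u$ be the affine function that agrees with $\ell$ at the two endpoints. The monic quadratic $r^2-u^2\chi_u(r)$ vanishes at both endpoints, so
$$r_+(u)\,r_-(u)=u^2\chi_u(0).$$
Let $u<u'$. By concavity, $\chi_{u'}\le\ell=\chi_u$ at the endpoints of the smaller interval. Therefore $\chi_{u'}(0)\le\chi_u(0)$, and
$$\log\frac{r_+(u')}{r_+(u)}+\log\frac{r_-(u')}{r_-(u)}\le2\log\frac{u'}u.$$

The left side is the $dr/|r|$-measure of the set where $\ell(r)>0$ and $u<|r|/\sqrt{\ell(r)}\le u'$. Thus the image of $dr/|r|$ under $r\mapsto|r|/\sqrt{\ell(r)}$ is at most $2\,du/u$. Integrating $f(u)u^n$ against these two measures gives
$$\int_{\{\ell>0\}}f\Big(\frac{|r|}{\sqrt{\ell(r)}}\Big)\ell(r)^{-n/2}|r|^{n-1}dr\le2\int_0^\infty f(u)u^{n-1}du.$$
Integrate over $e$ in the unit sphere and divide by $2$. ∎

Let $\mathcal W$ be the set of probability densities $w$ with respect to $Q$ for which $\int w^\alpha dQ$ and $\int|y|^2w\,dQ$ are finite. This set is nonempty. For $c>0$, define
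$$M_c(x)=\inf_{w\in\mathcal W}\Big\{\int|x-y|^2w(y)\,Q(dy)+c\int w^\alpha dQ\Big\}.$$
Jensen's inequality gives $\int w^\alpha dQ\ge1$, so $c\le M_c(x)<\infty$. The function $M_c(x)-|x|^2$ is an infimum of affine functions of $(x,c)$. It is therefore concave and locally Lipschitz on $\mathbb R^n\times(0,\infty)$.

**Lemma 3.** $\displaystyle\int M_c(x)^{-\beta}dx\le b_\beta\,c^{-\kappa}.$

*Proof. Step 1: A bound on the derivative in $c$.* Put
$$\Omega_c(x)=\int\big(M_c(x)-|x-y|^2\big)_+^{\kappa+1}Q(dy).$$
Let $w_i$ attain $M_c(x)$ within $\varepsilon_i\to0$, and let $E_i=\int w_i^\alpha dQ\ge1$. Hölder's inequality with exponents $\kappa+1$ and $\alpha$ gives
$$cE_i\le\int\big(M_c(x)-|x-y|^2\big)w_i\,dQ+\varepsilon_i\le\Omega_c(x)^{1/(\kappa+1)}E_i^{1/\alpha}+\varepsilon_i.$$
Dividing by $E_i^{1/\alpha}\ge1$, we find $\limsup_iE_i\le c^{-\kappa-1}\Omega_c(x)$. For $h>0$ we have $M_{c+h}(x)\le M_c(x)+\varepsilon_i+hE_i$. Hence the right derivative satisfies
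$$\partial_cM_c(x)\le c^{-\kappa-1}\,\Omega_c(x).\tag{10}$$

*Step 2: Integration in $x$.* For fixed $y$, the function $L(\xi)=M_c(y+\xi)-|\xi|^2$ is concave and positive at $0$. Apply Lemma 2 with $f(u)=(1+u^2)^{-\beta-1}$. Since $\beta+1-n/2=\kappa+1$, it reads
$$\int M_c(x)^{-\beta-1}\big(M_c(x)-|x-y|^2\big)_+^{\kappa+1}dx\le b_{\beta+1}.$$
Averaging over $y\sim Q$ gives
$$\int M_c^{-\beta-1}\,\Omega_c\,dx\le b_{\beta+1}.\tag{11}$$

*Step 3: Integration in $c$.* Since $M_u(x)\to\infty$ as $u\to\infty$,
$$M_c(x)^{-\beta}=\beta\int_c^\infty M_u(x)^{-\beta-1}\,\partial_uM_u(x)\,du.$$
By (10), Tonelli's theorem and (11),
$$\int M_c^{-\beta}dx\le\beta\,b_{\beta+1}\int_c^\infty u^{-\kappa-1}du=b_\beta\,c^{-\kappa}.\qquad∎$$

Since $R_Q<\infty$, the conditional law of $Y$ given $X=x$ has a density in $\mathcal W$ for $P_X$-almost every $x$. Using this density in the definition of $M_c(x)$ gives
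$$\mathbb E\,M_c(X)\le D+c\,e^{R_Q/\kappa}.$$
Apply Hölder's inequality to $p^\gamma=(pM_c)^\gamma M_c^{-\gamma}$, and then Lemma 3:
$$e^{h_\gamma(X)}\le\big(\mathbb E\,M_c(X)\big)^\beta\int M_c^{-\beta}dx\le b_\beta\big(D+c\,e^{R_Q/\kappa}\big)^\beta c^{-\kappa}.$$
The choice $c=Te^{-R_Q/\kappa}$ gives (8). This completes the proof of (5).

### Optimality of the constant

Assertion 1 follows from the achievability part of Appendix B, which does not use Theorem 1.

For assertion 2, choose a finite probability vector $(P_i)$ with positive entries such that $\Sigma=\sum_iP_i^{1/\alpha}$ satisfies $\frac\alpha{\alpha-1}\log\Sigma=R$. Take distinct points $y_i$ and scales $s_i$ with $s_i^2=P_i^{1/\alpha-1}$. With probability $P_i$, set
$$Y=y_i,\qquad X=y_i+s_iZ,$$
where $Z\sim k_\gamma$ is independent of the index. The distortion is $m_\gamma\Sigma$.

Put $Q(\{y_i\})=P_i^{1/\alpha}/\Sigma$. Since $\mathbb E\big[\mathbb P(Y=y_i\mid X)^\alpha\big]\le P_i$, we get $e^{(\alpha-1)R_Q}\le\Sigma^\alpha$. Hence $I_\alpha(X;Y)\le R$.

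Now move the points $y_i$ apart. Restricting the integral to large disjoint balls around them gives
$$\liminf\int p^\gamma\ge\sum_iP_i^\gamma s_i^{n(1-\gamma)}\int k_\gamma^\gamma=\Sigma\int k_\gamma^\gamma,$$
where the equality uses (4). The right side of (5) therefore has lower limit at least $\big(\frac1{1-\gamma}-\frac n2\big)\log\Sigma=R$. By (5), both sides tend to $R$. A dilation changes the distortion to any prescribed $D$ and leaves both sides unchanged. ∎

## Appendix B: Proof of Theorem 2

Write $k=k_\alpha$, $m=m_\alpha$ and $s(x)=p(x)^{(\gamma-1)/2}$. Put $\Lambda=\int p^\gamma$ and $\Lambda_A=\int_Ap^\gamma$. The number $\Lambda$ is finite, by assumption if $\alpha<1$ and by (2) if $\alpha>1$. From (4), whenever $D=\sigma^2m\Lambda$,
$$\frac\alpha{\alpha-1}\log\Big(\sigma^{n(1-\alpha)/\alpha}\|k\|_\alpha\Lambda\Big)=h_\gamma(X)-K_\alpha-\frac n2\log D.\tag{12}$$
It suffices to prove achievability with $P_Y=P_X$ and the converse with no perception constraint.

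### Achievability

For a sub-probability density $\pi(x,y)$ with first marginal at most $p$, let
$$J(\pi)=\int\Big(\int_{\{p>0\}}\pi(x,y)^\alpha p(x)^{1-\alpha}dx\Big)^{1/\alpha}dy.$$
Suppose that $0<J(\pi)<\infty$. Choosing $Q$ with density proportional to the outer integrand gives
$$I_\alpha(X;Y)\le\frac\alpha{\alpha-1}\log J(\pi)\tag{13}$$
when $P_{XY}$ has density $\pi$. For $\alpha<1$, the same choice gives (13) whenever $P_{XY}\ge\pi$ as measures.

*Step 1: A symmetric partial coupling.* Fix a large integer $j$ and let $A=\{x:|x|\le j,\ 1/j\le p(x)\le j\}$. Define
$$G(y,z)=\mathbf 1_A(y)\,p(y)\,s(y)^{-n}\,k\big(z/s(y)\big),$$
$$\pi_\sigma(x,y)=\sigma^{-n}\min\Big\{G\Big(x,\frac{x-y}\sigma\Big),\ G\Big(y,\frac{x-y}\sigma\Big)\Big\}.$$
Since $k$ is even, $\pi_\sigma$ is symmetric. Both of its marginals equal $p-r_\sigma$, where $p\mathbf 1_{A^c}\le r_\sigma\le p$. Its distortion is at most $\sigma^2m\int_Aps^2\le\sigma^2m\Lambda$.

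Let $G_\sigma(y,z)=\min\{G(y+\sigma z,z),G(y,z)\}\le G(y,z)$. Continuity of translation in $L^1$, with dominated convergence in $z$, gives $G_\sigma\to G$ in $L^1(dy\,dz)$ as $\sigma\to0$. Consequently $r_\sigma\to p\mathbf 1_{A^c}$ in $L^1$. Also,
$$J(\pi_\sigma)=\sigma^{n(1-\alpha)/\alpha}\int_A\Big(\int G_\sigma(y,z)^\alpha\,p(y+\sigma z)^{1-\alpha}dz\Big)^{1/\alpha}dy.$$
The inner integrand vanishes unless $y+\sigma z\in A$, so it is at most $j^{|1-\alpha|}G(y,z)^\alpha$. Every sequence $\sigma\to0$ has a subsequence along which $G_\sigma\to G$ and $p(y+\sigma z)\to p(y)$ almost everywhere. By (4), $p\,s^{n(1-\alpha)}=p^{\alpha\gamma}$. Dominated convergence therefore gives
$$J(\pi_\sigma)=\sigma^{n(1-\alpha)/\alpha}\big(\|k\|_\alpha\Lambda_A+o(1)\big).\tag{14}$$

*Step 2: Completion for $\alpha<1$.* Place the remaining mass $r_\sigma$ on the diagonal $y=x$. Both marginals become $P_X$, and the distortion does not change. Take $D=\sigma^2m\Lambda$ and combine (12)–(14). Letting $D\to0$ and then $j\to\infty$ proves the upper bound in (6).

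*Step 3: Completion for $\alpha>1$.* We use Pierce's lemma [17, Corollary 6.7]. It provides constants $C$ and $N_0$, depending only on $n$ and $\delta$, with the following property. For every finite measure $\nu$ with a moment of order $2+\delta$ and every $N\ge N_0$, there are points $a_1,\dots,a_N$ such that
$$\int\min_i|x-a_i|^2\,d\nu\le CN^{-2/n}\int(1+|x|^{2+\delta})\,d\nu.$$

Apply this to $d\nu=r_\sigma\,dx$ with $N=\lceil\sigma^{-n}\rceil$, and let $S_1,\dots,S_N$ be a Voronoi partition. Since $A$ is bounded,
$$\zeta_\sigma:=\int(1+|x|^{2+\delta})\,r_\sigma\,dx\ \longrightarrow\ \varepsilon_j:=\int_{A^c}(1+|x|^{2+\delta})\,p\,dx\qquad(\sigma\to0).$$
By the moment assumption, $\varepsilon_j\to0$ as $j\to\infty$.

We resample within cells, as in the posterior sampling of [6]. Omitting cells of zero mass, set
$$\pi'_\sigma(x,y)=\sum_i\mathbf 1_{S_i}(x)\mathbf 1_{S_i}(y)\,\frac{r_\sigma(x)r_\sigma(y)}{\nu(S_i)}.$$
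Both marginals of $\pi_\sigma+\pi'_\sigma$ equal $p$. The distortion of $\pi'_\sigma$ is twice the total within-cell variance, so it is at most $2C\sigma^2\zeta_\sigma$. Since $r_\sigma\le p$,
$$J(\pi'_\sigma)=\sum_i\Big(\int_{S_i}r_\sigma^\alpha\,p^{1-\alpha}\Big)^{1/\alpha}\le\sum_i\nu(S_i)^{1/\alpha}\le N^{1-1/\alpha}\zeta_\sigma^{1/\alpha}.$$
Minkowski's inequality makes $J$ subadditive. Together with (14), this gives
$$J(\pi_\sigma+\pi'_\sigma)\le\sigma^{n(1-\alpha)/\alpha}\big(\|k\|_\alpha\Lambda+\varepsilon_j^{1/\alpha}+o(1)\big).$$
Define $\sigma$ by $D=\sigma^2(m\Lambda+2C\varepsilon_j+1/j)$. For small $D$ the coupling meets the distortion constraint. Apply (13), let $D\to0$, and then let $j\to\infty$. By (12), the upper bound in (6) follows.

### Converse

For $\alpha<1$, the converse is (5). Let $\alpha>1$ and $\kappa=1/(\alpha-1)$. For $f\ge0$, apply Hölder's inequality under $P_X\times Q$ and take the infimum over $Q$. As in [11, Corollary 3], this gives
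$$\mathbb Ef(X,Y)\le e^{\frac{\alpha-1}\alpha I_\alpha(X;Y)}\,\sup_y\Big(\int f(x,y)^{\kappa+1}p(x)\,dx\Big)^{1/(\kappa+1)}.\tag{15}$$

By Lusin's theorem, there are compact sets $A\subset\{p>0\}$ such that $p|_A$ is continuous and $\Lambda_A$ is arbitrarily close to $\Lambda$. Fix one, define $\sigma$ by $D=\sigma^2m\Lambda_A$, and take
$$f(x,y)=\mathbf 1_A(x)\big(\sigma^2s(x)^2-|x-y|^2\big)_+.$$
Then $\mathbb Ef(X,Y)\ge\sigma^2\Lambda_A-D=\sigma^2(1-m)\Lambda_A$.

Put $B_i=\int(1-|z|^2)_+^{\kappa+i}dz$ for $i=0,1$. Then $1-m=B_1/B_0$ and $\|k\|_\alpha=B_1^{1/\alpha}/B_0$.

For each $y$, the set where $f(\cdot,y)>0$ lies in $A$ and has diameter at most $2\sigma\max_As$. On that set, $p$ and $s$ are constant up to a factor $1+o(1)$, uniformly in $y$. By (4), $p\,s^{2\kappa+2+n}=1$ on $A$. Hence
$$\sup_y\int f(x,y)^{\kappa+1}p(x)\,dx\le(1+o(1))\,B_1\,\sigma^{2\kappa+2+n}.$$
Substituting in (15) gives, uniformly over all channels with distortion at most $D$,
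$$e^{\frac{\alpha-1}\alpha I_\alpha(X;Y)}\ge(1-o(1))\,\sigma^{n(1-\alpha)/\alpha}\,\|k\|_\alpha\,\Lambda_A.$$
Let $D\to0$ and then $\Lambda_A\to\Lambda$. By (12), this is the lower bound in (6). ∎
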